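# The typical decay of Hankel singular values of adjoint systems for the cubic heat, Burgers and Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

In this paper we determine how far the adjoint systems of three nonlinear control problems can be reduced. We consider the cubic heat equation on a cube, the viscous Burgers equation on an interval and the two-dimensional periodic Navier–Stokes equations. The actuator, the sensor and the control are random Fourier series whose amplitudes decay algebraically with exponent greater than two. We prove that the $\ell$-th Hankel singular value of the adjoint system along the resulting trajectory is, in probability, $\exp(-\Theta(\log^2\ell/\log\log\ell))$. One Galerkin space attains this order for all controls in a given ball. For such data, therefore, neither a new time-varying reduction at every iterate nor a nonlinear reduction of the state equation improves on a fixed projection by more than a constant factor in the exponent.

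Keywords: Optimal control, adjoint equation, model reduction, Hankel singular values, time-varying systems

AMS Subject Classification: 41A46; 49M05; 93B11; 93C20

## 1 Introduction

Model reduction of linear parabolic systems with few inputs and outputs rests on the fast decay of their Hankel singular values. These decay superalgebraically [13], in standard situations at least like $\exp(-\sqrt\ell/C)$ [9], and they coincide with certain Kolmogorov widths [19]. The order needed for an accuracy $\varepsilon$ is then polylogarithmic in $1/\varepsilon$.

The adjoint system of a nonlinear control problem is linear, but its coefficients depend on the current state. De Los Reyes and Stykel [5] proposed to reduce only this system. Time-varying balanced truncation [15, 16] would have to be repeated at every iterate, so they compute one projection from the time-invariant part and keep it. Their error bound [5, Lemma 3.3] contains state-dependent terms that need not vanish as the order grows. This leaves two questions. How small can a reduced adjoint system be? And what is lost by not recomputing it?

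For nonlinear systems, Gramians and error bounds have been developed in the bilinear and quadratic-bilinear cases [3, 14], and widths of reachable sets are estimated in [20]. Holomorphic maps nearly preserve algebraic decay of widths [4, 12]. They turn stretched exponential decay into decay like $\exp(-(\log\ell)^{a}/C)$, which is sharp for a constructed map between Hilbert spaces [12]. That result does not apply to balls of controls of finite smoothness. We know of no earlier determination of the decay of Hankel singular values along a trajectory of any of the equations considered here.

In this paper we answer both questions for the two test equations of [5] and for the periodic Navier–Stokes equations in two dimensions. Put
$$\Gamma(\ell)=\frac{(\log \ell)^2}{\log\log\ell},\qquad \ell\ge16 .$$
For random data of any finite smoothness, as specified in Assumption 2.6, the Hankel singular values of the adjoint system at time $T/2$ satisfy
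$$\sigma_{\ell+1}\le Ce^{-\Gamma(\ell)/C}\ \text{ always},\qquad \mathbb E\log(1/\sigma_{\ell+1})\le C\,\Gamma(\ell).$$
The second inequality is our main result. It concerns a single typical trajectory, and it limits every linear reduced model, including one built with full knowledge of that trajectory. The first inequality is realized by a projection that is the same for all controls in a ball. With probability as close to one as desired, the smallest order giving accuracy $\varepsilon$ is thus
$$\exp\Big(\Theta\big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\,\big)\Big),$$
whether or not the model is recomputed.

The proofs borrow several known ideas. The upper bound combines a near-field and far-field splitting [8], local approximation spaces [2] and the counting of Taylor terms [4, 12]. For the lower bound we construct controls that write many numbers into slow Fourier modes and later read them out one at a time. Here we use the Cole–Hopf transformation [11] and the averaged action of fast oscillations, familiar from geometric control [1] and from eddy viscosity [7]. The passage to typical data adapts the subharmonicity method of Herman [10] and of Sorets and Spencer [17]. Nonlinear models are treated by the antipodal argument of [6].

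The paper is organized as follows. Section 2 states the control problems and the assumptions on the data. In Section 3 we construct the fixed projection and analyze the associated descent method. Section 4 contains the lower bound and the main theorem.

## 2 Optimal control problem

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $(\cdot,\cdot)$ for the $L^2$ pairing in space or in time, extended bilinearly to complex functions, and $L^p(E)$ for $L^p(0,T;E)$. Constants $C$ may change from line to line. They depend on the equation, on $T$ and on the stated bounds for the data, but never on the parameters $\ell$, $L$ and $r$.

### 2.1 *State equation*

We consider
$$y'+Ay+DF(y)=b\,u,\qquad y(0)=g, \tag{1}$$
in a closed subspace $H$ of $L^2(\mathbb T^d)$, with $A=-\Delta$ and $V=H\cap H^1$. The data are $g\in V\cap L^\infty$, an actuator $b\in H\cap L^\infty$, a sensor $c\in H\cap L^\infty$ and a control $u\in L^2(0,T)$. Equation (1) always means one of the following three problems. Other viscosities, side lengths and positive coupling constants are obtained by scaling.

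**Example 2.1** The cubic heat equation on $(0,\pi)^d$, $d\geq 1$, with homogeneous Dirichlet conditions. Here $H$ consists of the functions that are odd in each variable, $D=I$ and $F(y)=y^3$.

**Example 2.2** The Burgers equation on $(0,\pi)$ with homogeneous Dirichlet conditions. Here $H$ consists of the odd functions, $D=\partial_x$ and $F(y)=y^2/2$.

**Example 2.3** The Navier–Stokes equations on $\mathbb T^2$. Here $H$ consists of the solenoidal fields of mean zero, $D=\Pi\operatorname{div}$ with the Leray projector $\Pi$, and $F(y)=y\otimes y$.

In the first two examples we set $\Pi=I$.

**LEMMA 2.4** *Let $K(s)$ be $\partial^\beta e^{s\Delta}$ or $\partial^\beta e^{s\Delta}\Pi$ with $|\beta|\le1$, and let $k_s$ be its convolution kernel. For $0<s\le T$ and all $j$ and $\nu$,*
$$\|\partial_s^jK(s)\|_{L^\infty\to L^\infty}\le C^{j+1}j!\,s^{-j-1/2},\qquad |\partial_x^\nu k_s(x)|\le \frac{C^{|\nu|+1}|\nu|!}{\max(|x|,\sqrt s)^{d+1+|\nu|}}, \tag{2}$$
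*where $|x|$ is the distance to the origin in $\mathbb T^d$.*

*Proof* Let $G_s$ be the periodic heat kernel. For $s\le T$, Cauchy's estimate on a polydisc whose radius is a small multiple of $\max(|x|,\sqrt s)$ gives
$$|\partial^\nu G_s(x)|\le C^{|\nu|+1}|\nu|!\max(|x|,\sqrt s)^{-d-|\nu|}.$$
For $s\ge T$ and $\nu\ne0$, the Fourier series gives the bound $C^{|\nu|+1}|\nu|!\,e^{-s}$. Moreover, $\|G_s\|_{L^1}=1$ and $\|\partial^\nu G_s\|_{L^1}\le Cs^{-|\nu|/2}e^{-s/2}$ for $1\le|\nu|\le3$. For the Leray projector we insert these bounds in
$$e^{s\Delta}\Pi=e^{s\Delta}+\int_s^\infty\nabla\operatorname{div}e^{s'\Delta}\,ds' .$$
This proves the second estimate, and the first for $j=0$. For $j>0$ write $\partial_s^jK(s)=\Delta^je^{s\Delta/2}K(s/2)$ and use $\|\Delta e^{t\Delta}\|\le C/t$ with $t=s/(2j)$. □

**LEMMA 2.5** *For data in a bounded set, $y$ is bounded in $L^\infty(L^\infty)$ and $Ay$ is bounded in $L^2(H)$. There is $\delta>0$ such that $(g,b,u)\mapsto y\in L^\infty(L^\infty)$ has a bounded holomorphic extension to the complex $2\delta$-neighbourhood of this set, taken in the norm of $L^\infty\times L^\infty\times L^2$.*

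*Proof* For global existence see [18]. In Examples 2.1 and 2.2 the first bound follows from the maximum principle. In Example 2.3 the state is bounded in $L^\infty(V)$ by [18], so $F(y)$ is bounded in $L^\infty(L^4)$. Since $\|e^{s\Delta}D\|_{L^4\to L^\infty}\le Cs^{-3/4}$, the first bound follows from
$$y(t)=e^{t\Delta}g+\int_0^te^{(t-s)\Delta}\big(bu-DF(y)\big)(s)\,ds. \tag{3}$$
The energy estimate now bounds $DF(y)$, and hence $Ay$, in $L^2(H)$.

By (2) and Gronwall's inequality for weakly singular kernels, bounded solutions of (3) are unique, and the linearization of (3) has a uniformly bounded inverse on $L^\infty(L^\infty)$. As (3) is polynomial, the contraction principle gives the extension. □

### 2.2 *Control problem*

Let $\mathcal Y(u)=(c,y(\cdot))$ be the output. For $z\in L^2(0,T)$ and $\alpha>0$ we minimize
$$\mathcal J(u)=\tfrac12\|\mathcal Y(u)-z\|^2+\tfrac\alpha2\|u\|^2 .$$
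The adjoint system with input $\eta\in L^2(0,T)$ is
$$-p'+Ap+\Pi F'(y)^\top D^\star p=c\,\eta,\qquad p(T)=0,\qquad \mathcal T_u\eta=(b,p(\cdot)). \tag{4}$$
Then $\mathcal T_u=\mathcal Y'(u)^\star$ and $\mathcal J'(u)=\alpha u-\mathcal T_u(z-\mathcal Y(u))$. Since $y$ is bounded, energy estimates give $\|Ap\|_{L^2(H)}\le C\|\eta\|$.

The *Hankel singular values* $\sigma_1\ge\sigma_2\ge\dots$ of (4) at time $T/2$ are the singular values of
$$\mathcal H=1_{(T/2,T)}\,\mathcal Y'(u)\,1_{(0,T/2)} .$$
Consider any linear system with $\ell$ states, running backward from a zero final state, with input-output map $\tilde{\mathcal T}$. Its coefficients may depend on time and on all the data. The operator $1_{(0,T/2)}\tilde{\mathcal T}1_{(T/2,T)}$ factors through the state at $T/2$, so its rank is at most $\ell$. Consequently,
$$\|\mathcal T_u-\tilde{\mathcal T}\|\ge\sigma_{\ell+1}. \tag{5}$$

### 2.3 *Random data*

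We expand $g,b,c$ in the real orthonormal trigonometric eigenfunctions of $A$, ordered by increasing eigenvalue. We expand $u$ in the functions $\sin(j\pi t/T)$.

**Assumption 2.6** In each of the four series the $j$-th coefficient is $a_j\cos\theta_j$. All the angles are independent and uniform on $[0,2\pi]$. The amplitudes are deterministic, may differ between the series, and satisfy $0\le a_j\le Cj^{-\gamma}$ for some $\gamma>2$. For $b$, $c$ and $u$ they also satisfy $a_j\ge j^{-\gamma'}/C$ for some $\gamma'<\infty$.

No smallness is required, $\gamma$ may be arbitrarily large, and $g=0$ is allowed. Interleaving the four series, we write the data as $\mathbf d(x)=\sum_ja_jx_je_j$ with $x_j=\cos\theta_j$. The basis elements $e_j$ are uniformly bounded in the supremum norm. By Lemma 2.5 and Cauchy's estimate, $\mathcal H$ is holomorphic with $\|\mathcal H\|\le C_0$ on the complex $\delta$-neighbourhood $\mathcal O$ of $\mathbf d([-1,1]^{\mathbb N})$.

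## 3 Descent method with a fixed projection

In this section $g,b,c$ are arbitrary data as in Section 2.1, and $R>0$ is fixed. Constants depend on these data only through their norms.

### 3.1 *Approximation spaces*

**PROPOSITION 3.1** *For every large $L$ there is a subspace $W\subset L^\infty$ with $\log\dim W\le C\sqrt{L\log L}$ and the following property. For all $\|u\|\le R$ and $\|\eta\|\le1$, both $y$ and $p$ lie within $Ce^{-L/2}$ of $L^2(W)$ in the norm of $L^2(L^2)$.*

*Proof* Put $\varepsilon=e^{-L}$, and let $p_\varepsilon$ solve (4) with $c$ replaced by $c_\varepsilon=\varepsilon^{1/2}e^{\varepsilon\Delta}c$. Then
$$\|p-\varepsilon^{-1/2}p_\varepsilon\|_{L^2(H)}\le C\|c-e^{\varepsilon\Delta}c\|_{V'}\le C\varepsilon^{1/2}.$$
It therefore suffices to approximate $Z=(y,p_\varepsilon,D^\star p_\varepsilon)$ within $C\varepsilon$ in $L^2(L^\infty)$.

By (2), $\|D^\star e^{s\Delta}c_\varepsilon\|_{L^\infty}\le C$. Duhamel's formula and Gronwall's inequality then show that $Z$ is uniformly bounded in $L^\infty(L^\infty)$. It satisfies
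$$Z=Z_*+\mathcal K\Phi(Z),\qquad (\mathcal Kf)(t)=\int_0^T\mathbf K(t-t')f(t')\,dt' .$$
Here $\Phi(Z)=(F(y),F'(y)^\top D^\star p_\varepsilon)$ is a pointwise polynomial of degree at most three. For each sign of $s$, the entries of $\mathbf K(s)$ are formed from the kernels $K(|s|)$ of Lemma 2.4. The term $Z_*$ consists of $e^{t\Delta}g$ and time convolutions of $K(\cdot)b$ and $K(\cdot)c_\varepsilon$ with $u$ and $\eta$.

*Interpolation in time.* Divide $[\varepsilon^4,T]$ into $O(L)$ intervals in geometric progression, with a fixed ratio close to one. Interpolate each $K$ at $O(L)$ points of each interval, and set the interpolant $\tilde K$ to zero on $(0,\varepsilon^4)$. By (2) we can achieve $\|K-\tilde K\|\le\varepsilon^2$ on $[\varepsilon^4,T]$, and then $\int_0^T\|K-\tilde K\|\,ds\le C\varepsilon^2$. All values of $\tilde K$ lie in the span of $O(L^2)$ operators $K(s_j)$. In particular, $Z_*$ is within $C\varepsilon$ of $L^2(W_0)$ for a fixed space $W_0$ of dimension $O(L^2)$.

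*The far field.* Partition $\mathbb T^d$ into cubes $Q$ of side $\rho\asymp\exp(-\sqrt{L\log L})$, and let $3Q$ be the union of $Q$ and its neighbours. Define
$$(\mathcal K_0f)(t)=\int_{|t-t'|<\rho^2}\sum_Q1_Q\mathbf K(t-t')1_{3Q}f(t')\,dt' ,$$
with $f$ extended by zero outside $(0,T)$. Let $\tilde{\mathcal K}_0$ be the same operator with the interpolated kernels. On $L^\infty(L^\infty)$ and on $L^2(L^\infty)$ we have $\|\tilde{\mathcal K}_0\|\le C\rho$ and $\|\mathcal K_0-\tilde{\mathcal K}_0\|\le C\varepsilon^2$.

By (2), the spatial derivatives of order $\nu$ of $(\mathcal K-\mathcal K_0)\Phi(Z)$ are bounded on each $Q$ by $C^{|\nu|+1}|\nu|!\,\rho^{-d-1-|\nu|}$. After splitting $Q$ into a fixed number of subcubes, Taylor polynomials of degree $O(L)$ approximate this function within $\varepsilon$. Let $W_Q$ be the sum of $1_QW_0$ and this space of piecewise polynomials, so that $\dim W_Q\le L^C$.

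It follows that $h=Z-\tilde{\mathcal K}_0\Phi(Z)$ is within $C\varepsilon$, in $L^2(L^\infty)$, of a function $\tilde h$ with values in $\bigoplus_QW_Q$. We take $\tilde h(t)$ to be a measurable near-best approximation of $h(t)$. Then $\tilde h$ is uniformly bounded, because $h$ is.

*The near field.* For complex $|\zeta|\le1/(C\rho)$, the contraction principle solves
$$Z^\zeta=\tilde h+\zeta\tilde{\mathcal K}_0\Phi(Z^\zeta)$$
in a fixed ball of $L^\infty(L^\infty)$. Hence $Z^\zeta=\sum_k\zeta^kZ_k$ with $\|Z_k\|\le C(C\rho)^k$. Subtracting the equations for $Z$ and $Z^1$ gives $\|Z-Z^1\|_{L^2(L^\infty)}\le C\varepsilon$. The terms with $k>k_0=\lceil2\sqrt{L/\log L}\,\rceil$ contribute at most $C\varepsilon$.

Comparing powers of $\zeta$ shows that $1_QZ_k(t)$ lies in the span of fixed functions indexed by labelled rooted trees with $k$ inner vertices. An inner vertex has at most three children. It represents a pointwise product on one of $3^d$ neighbouring cubes, followed by one of $O(L^2)$ operators $\mathbf K(\pm s_j)$. A leaf represents a basis element of the local space of its cube. There are at most $L^{C(k+1)}$ such labelled trees. Summing over $Q$ and $k\le k_0$ gives a space of dimension at most $C\rho^{-d}L^{Ck_0}\le\exp(C\sqrt{L\log L})$. The span of its first two components is $W$. □

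### 3.2 *Convergence analysis*

Let $V_\ell\subset V$ have the $L^2$-orthogonal projector $\mathcal P$. The reduced adjoint state $\tilde p(t)\in V_\ell$ is defined by $\tilde p(T)=0$ and
$$-(\tilde p',v)+(\nabla\tilde p,\nabla v)+(F'(y)^\top D^\star\tilde p,v)=(c,v)\,\eta\quad\text{for all }v\in V_\ell . \tag{6}$$
We put $\tilde{\mathcal T}_u\eta=(b,\tilde p)$. As in [5], the coefficient contains the full state.

We also let $\tilde y$ be the Galerkin solution of (1) in $V_\ell$ with $\tilde y(0)=\mathcal Pg$. In its definition, $F$ is replaced by a globally Lipschitz function that agrees with $F$ on the range of all states with $\|u\|\le R$.

**THEOREM 3.2** *For every $\ell\ge16$ there is a space $V_\ell$ of dimension at most $\ell$ such that*
$$\sup_{\|u\|\le R}\Big(\|\mathcal T_u-\tilde{\mathcal T}_u\|+\|y-\tilde y\|_{L^2(V)}\Big)\le Ce^{-\Gamma(\ell)/C}.$$

*Proof* We may assume that $\ell$ is large. Proposition 3.1 with $L=\Gamma(\ell)/C$ gives $\dim W\le\ell$. Let $E$ be the orthogonal projector onto the eigenfunctions of $A$ with eigenvalue at most $\lambda=e^{L/2}$, and put $V_\ell=EW$. Since $\mathcal P=\mathcal PE$,
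$$\|v-\mathcal Pv\|_V\le C\lambda^{-1/2}\|Av\|+C\lambda^{1/2}\operatorname{dist}_{L^2}(v,W).$$
Thus $y-\mathcal Py$ and $p-\mathcal Pp$ are $O(e^{-L/4})$ in $L^2(V)$ for $\|\eta\|\le1$.

The function $e=\tilde p-\mathcal Pp$ satisfies $e(T)=0$ and
$$-(e',e)+\|\nabla e\|^2=(\nabla(p-\mathcal Pp),\nabla e)+(F'(y)^\top D^\star(p-\tilde p),e).$$
Young's and Gronwall's inequalities give $\|e\|_{L^2(V)}\le C\|p-\mathcal Pp\|_{L^2(V)}$. The same argument applies to $e=\tilde y-\mathcal Py$, where the nonlinear term is bounded by $C\|y-\tilde y\|\,\|e\|_V$. □

**COROLLARY 3.3** *Given $z$, $\alpha$ and $u_0$, take $R=1+(2\mathcal J(u_0)/\alpha)^{1/2}$. There is a step size $\beta>0$, independent of $\ell$, such that the iteration*
$$u_{k+1}=u_k-\beta v_k,\qquad v_k=\alpha u_k-\tilde{\mathcal T}_{u_k}(z-\mathcal Y(u_k)),$$
*decreases $\mathcal J$ until, after finitely many steps, $\|\mathcal J'(u_k)\|\le Ce^{-\Gamma(\ell)/C}$.*

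*Proof* On the ball of radius $R$ the gradient error is at most $\varepsilon_\ell=Ce^{-\Gamma(\ell)/C}$, and $\mathcal J'$ has a Lipschitz constant $M$ by Lemma 2.5. Choose $\beta\le1/M$ so small that steps from this ball have length at most one. As long as $\|v_k\|>4\varepsilon_\ell$, we have $(\mathcal J'(u_k),v_k)\ge\frac34\|v_k\|^2$. Hence $\mathcal J(u_{k+1})\le\mathcal J(u_k)-\frac\beta4\|v_k\|^2$, and so $\|u_{k+1}\|\le R-1$. Since $\mathcal J\ge0$, this phase ends, and at that point $\|\mathcal J'(u_k)\|\le5\varepsilon_\ell$. □

## 4 Hankel singular values

We first construct one set of complex data for which a large minor of $\mathcal H$ is not too small. We then pass to typical real data. Throughout, $r$ is a large integer and
$$n=r^r,\qquad m=2r+1,\qquad L=r^2\log r .$$

### 4.1 *Choice of frequencies*

We fix integers, called *generators*,
$$1=I_1<\dots<I_r<\kappa<\mu<E_{2r}<\dots<E_1<X_1<\dots<X_r<Y .$$
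Each is $r^{10}$ times its predecessor, except that $\mu=n^2\kappa$ and $Y=X_r^{10}$. Then $\log Y\le Cr\log r$.

Let $S$ be a combination of generators with integer coefficients of size $O(r^2)$. If $G$ is the largest generator whose coefficient $\nu$ is nonzero, then
$$S=G\,(\nu+O(r^{-8})). \tag{7}$$
We call $G$ the *scale* of $S$. In particular, such a combination determines its coefficients.

For $1\le a,h\le r$, the following numbers are called *edges*:
$$\begin{gathered}\xi^0=\kappa+E_1+\dots+E_r,\qquad \xi^1=\mu+E_{r+1}+\dots+E_{2r},\\ X_h,\qquad -X_h-E_a+hI_a,\qquad -X_h-E_{r+a}-hI_a .\end{gathered}$$
We call $\xi^0$ the *source*. To each of the $n$ words $h=(h_1,\dots,h_r)\in\{1,\dots,r\}^r$ we attach two families of $m$ edges, counted with multiplicity:
$$\begin{aligned}\mathcal W_h&:\quad\xi^0\ \text{ and }\ X_{h_a},\ -X_{h_a}-E_a+h_aI_a&&(1\le a\le r),\\ \mathcal R_h&:\quad\xi^1\ \text{ and }\ X_{h_a},\ -X_{h_a}-E_{r+a}-h_aI_a&&(1\le a\le r).\end{aligned}$$
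Their sums are $\kappa_h=\kappa+\sum_ah_aI_a$ and $N-\kappa_h$, where $N=\kappa+\mu$. The family $\mathcal W_h$ will write into the slow mode $\kappa_h$, and $\mathcal R_h$ will carry that mode to the sensor frequency $N$.

For the Burgers equation put $q=1$, and let each edge be *realized* by itself. For the other two equations put $q=2$. In that case the source is realized by itself, and every other edge $\xi$ by the pair $Y+\xi,\,-Y$. Let $\mathcal F$ be the set of all realizing frequencies, and put $P=1+q(2m-1)$.

**LEMMA 4.1** *(i) The number $N$ is not a sum of fewer than $P$ elements of $\pm\mathcal F$. A representation with $P$ elements has only plus signs and realizes $\mathcal W_h\cup\mathcal R_h$ for some word $h$.*

*(ii) If a nonempty subfamily of such a representation has a sum of modulus less than $E_{2r}/2$, then it realizes $\mathcal W_h$, $\mathcal R_h$ or their union.*

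*Proof* Define a linear form $\chi$ on the coefficient vectors by
$$\chi(I_a)=0,\quad\chi(X_h)=q,\quad\chi(E_a)=-2q,\quad\chi(\kappa)=1+2qr,\quad\chi(\mu)=q+2qr,\quad\chi(Y)=-1.$$
Then $\chi=1$ on $\mathcal F$ and $\chi(N)=P$. This proves the claims about the length and the signs.

The coefficient of $Y$ shows that a representation of length $P$ realizes a family of edges. The coefficients of $\kappa$ and $\mu$ show that $\xi^0$ and $\xi^1$ occur once each. The coefficient of $E_a$ then forces exactly one edge containing $-E_a$, for each $a\le2r$. The coefficient of $I_a$ forces the letters for $a$ and $r+a$ to agree. The coefficients of the $X_h$ determine the remaining edges.

In (ii), the coefficients of $Y$ and of all $X_h$ and $E_a$ vanish by (7). So the subfamily contains either $\xi^0$ together with all the edges cancelling $E_1,\dots,E_r$, or none of these. The same holds for $\xi^1$ and $E_{r+1},\dots,E_{2r}$. The multiplicities of $X_h$ and $-Y$ are then determined. □

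### 4.2 *The leading Volterra term*

We take $g=0$ and, in Examples 2.1, 2.2 and 2.3 respectively,
$$\begin{aligned}b&=\textstyle\sum_{f\in\mathcal F}\sin(fx_1)\prod_{j\ge2}\sin x_j,& c&=\textstyle\sin(Nx_1)\prod_{j\ge2}\sin x_j,\\ b&=\textstyle4\sum_{f\in\mathcal F}f\sin(fx),& c&=\sin(Nx),\\ b&=\textstyle\nabla^\perp\Delta^{-1}e^{\mathrm i(\xi^0x_1+x_2)}+\sum_{f\in\mathcal F\setminus\{\xi^0\}}(0,e^{\mathrm ifx_1}),& c&=\nabla^\perp e^{-\mathrm i(Nx_1+x_2)},\end{aligned}$$
where $\nabla^\perp=(-\partial_2,\partial_1)$. The output is a constant multiple of the Fourier coefficient of $y$ at $(N,1,\dots,1)$, or of the vorticity in the third case.

Iterating (3) in Fourier variables expresses the Taylor terms of $\mathcal Y$ at $u=0$ as sums over trees. Each leaf is a Fourier mode of $b$, emitted at a time weighted by $u$. Lines merge at vertices, three at a time in Example 2.1 and two at a time otherwise. A line carries the sum of the wave vectors of its leaves, and we call the first component its *frequency*. The integrand contains the vertex factors and $\exp(-\int\Lambda(t)\,dt)$, where $\Lambda(t)$ is the sum of the squared lengths of the wave vectors present at time $t$.

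By Lemma 4.1, the Taylor series has no term of degree less than $P$. Let $\mathcal Y_P$ be the term of degree $P$. It involves at most $r^{Cr}$ labelled trees, each with leaf and vertex factors of total size at most $Y^{CP}$. The sum of the moduli of all these factors is therefore at most $e^{CL}$.

Fix a smooth probability density $\varrho$ supported in $[0,1]$. Put $\omega=Y^{-20}$ and $\varrho_\tau(t)=\omega^{-1}\varrho((t-\tau)/\omega)$. Consider times $0<\tau_1<\dots<\tau_{2m+1}<T-\omega$ with $s_k=\tau_{k+1}-\tau_k\ge1/Y$. Let $\Psi(s)$ be the coefficient of $(\alpha_2\cdots\alpha_{2m})^q$ in
$$\Big(\varrho_{\tau_{2m+1}},\ \mathcal Y_P'\Big(\sum_{k=2}^{2m}\alpha_k\varrho_{\tau_k}\Big)\varrho_{\tau_1}\Big).$$

**LEMMA 4.2** *There is $w_0$ with $e^{-CL}\le|w_0|\le e^{CL}$ such that, up to an error $O(e^{-Y/10})$, the function $\Psi/w_0$ is a convex combination of functions*
$$\sum_{\xi,\pi}w(\xi,\pi)\exp\Big(-\sum_{k=1}^{2m}s_k\Lambda_k(\xi,\pi)\Big), \tag{8}$$
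*with $w$ and $\Lambda_k\ge0$ independent of $s$. Here $\xi=(\xi_1,\dots,\xi_{2m})$ runs over the sequences of edges that form $\mathcal W_h\cup\mathcal R_h$ for some $h$, and $\pi$ runs over set partitions of $\{1,\dots,2m\}$.*

*(i) For the Burgers equation,*
$$\Lambda_k=\sum_{B\in\pi}\Big(\sum_{j\in B,\,j\le k}\xi_j\Big)^2,\qquad w=(-1)^{|\pi|-1}(|\pi|-1)!\,(1+O(1/Y)).$$

*(ii) For the other two equations, only the partition with one block and the sequences with $\xi_1=\xi^0$ occur. For these, $\Lambda_k=(\xi_1+\dots+\xi_k)^2+O(r^2)$ and $w=1+o(1)$, uniformly as $r\to\infty$.*

*Proof* (i) The Cole–Hopf transformation gives $y=-2\partial_x\log\phi$, where
$$\phi_t=\phi_{xx}+u\sum_{f\in\mathcal F}2\cos(fx)\,\phi,\qquad\phi(0)=1 .$$
In the Volterra series of $\phi$, a time-ordered sequence of frequencies has weight $\exp(-\int S(t)^2dt)$, where $S(t)$ is its current partial sum.

Now expand $\log\phi$ in powers of $\phi-1$. A product of $j$ factors distributes the times among $j$ ordered blocks. Hence a partition with $j$ blocks receives the coefficient $(-1)^{j-1}j!/j$. Lemma 4.1 identifies the sequences that reach the frequency $N$. The widths of the pulses change each $s_k$ by at most $\omega$, which gives a factor $1+O(1/Y)$ independent of $s$.

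(ii) Call a line *fast* if its frequency has a nonzero coefficient of $Y$. Every line that does not contain the source is fast. In Example 2.1 this holds because each line has an odd number of leaves. In Example 2.3 it holds because parallel shear flows do not interact, so such a line is a single leaf.

Discard the configurations in which, for some $k\le2m$, a fast line is present at every time in $[\tau_k+\omega,\tau_k+1/Y]$. They contribute at most $e^{CL-Y/8}$. In the remaining configurations, exactly one line is present on each interval $[\tau_k+1/Y,\tau_{k+1}]$, and it contains the source. Thus the first leaf is the source. For $k\ge2$, the two leaves of the $k$-th pulse have frequencies $Y+\xi_k$ and $-Y$, and they are absorbed before $\tau_k+1/Y$.

The time integrals therefore factor. For a given sequence they equal $(1+O(1/Y))\prod_{k\ge2}\beta_k\prod_ke^{-s_k\Lambda_k}$, where $\Lambda_k$ is the squared length of the wave vector of the single line. The absorption factor $\beta_k$ is independent of $s$. It is the integral of the vertex factors against $\exp(-\int(\Lambda(t)-\Lambda_k)\,dt)$ over the $k$-th absorption window. Setting $\omega=0$ and letting the window be infinite changes $\beta_k$ by $O(Y^{-10})$.

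In Example 2.1 there is one vertex, with factor $-6$. Before it, $\Lambda(t)-\Lambda_k=2Y^2(1+O(Y^{-1/2}))$. Hence $\beta_k=-3Y^{-2}(1+O(Y^{-1/2}))$. The transverse wave numbers of the leaves are $\pm1$, and they sum to $1$ in each direction. The number of minus signs is thus fixed, so all admissible sign patterns have the same product of Fourier coefficients. Averaging over these patterns gives the convex combination.

In Example 2.3, a vorticity perturbation $\varpi$ proportional to $e^{\mathrm ix_2}$ of the shear flow $(0,U(t,x_1))$ obeys
$$\varpi_t=\Delta\varpi-\mathrm iU\varpi+\mathrm iU''\Delta^{-1}\varpi .$$
Absorbing a leaf $f$ into a line of frequency $S$ thus gives the factor $-\mathrm i(1-f^2/(1+S^2))$.

Let $S$ and $S'=S+\xi_k$ be the frequencies before and after the pulse. The intermediate frequency $v$ is $S'+Y$ or $S-Y$. Before the first vertex, $\Lambda(t)-\Lambda_k$ has the same value $\Lambda_*=2Y^2(1+O(Y^{-1/2}))$ in both cases. Between the vertices it equals $2v(v-S')$. Therefore
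$$\beta_k=-\frac{\varphi(S'+Y)+\varphi(S-Y)}{(1+S^2)\Lambda_*}+O(Y^{-10}),\qquad\varphi(v)=\frac{(1+2Sv-v^2)(1+2S'v-S'^2)}{2v(v-S')(1+v^2)} .$$
With $M=\max(|S|,|S'|)\le CrX_r$, expansion in $1/v$ gives
$$\varphi(v)=-\frac{S'}v+\frac{4SS'-1-S'^2}{2v^2}+O\Big(\frac{M^3}{Y^3}\Big),\qquad \varphi(S'+Y)+\varphi(S-Y)=\frac{5SS'-1}{Y^2}+O\Big(\frac{M^3}{Y^3}\Big).$$
Lemma 4.1(ii) implies $|S|,|S'|\ge\kappa/2$. It follows that
$$\beta_k=-\frac{5}{2Y^4}\,\frac{S'}{S}\,(1+O(1/\kappa)).$$
The ratios $S'/S$ telescope to $N/\xi^0$, independently of the sequence. In both examples we collect the common factors in $w_0$. □

### 4.3 *A large minor*

**PROPOSITION 4.3** *Let the amplitudes be as in Assumption 2.6, and let $r$ be large. There are real orthonormal systems $v_1,\dots,v_n\in L^2(0,T/2)$ and $\eta_1,\dots,\eta_n\in L^2(T/2,T)$, and a complex sequence $x^*$ with $\sup_j|x_j^*|\le1/r$, such that for the data $\mathbf d(x^*)$*
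$$\big|\det\big[(\eta_j,\mathcal Hv_i)\big]_{j,i}\big|\ge e^{-CnL}.$$

*Proof* Put $J=\lceil250\,r\log r\rceil$ and
$$\psi(x)=\big(4\cdot2^{-x}(1-2^{-x})\big)^J=\sum_{\nu=J}^{2J}\psi_\nu2^{-\nu x},\qquad x\ge0 .$$
Then $0\le\psi\le1=\psi(1)$ and $\sum_\nu|\psi_\nu|=8^J$. Moreover,
$$\psi(x)\le0.92^J\le n^{-20}\ \text{ if }|x-1|\ge\tfrac12,\qquad|(\log\psi)'(x)|\le CJ\ \text{ if }|x-1|\le\tfrac12 . \tag{9}$$

*The control.* Enumerate the words as $h^1,\dots,h^n$ and put $\vartheta=1/(n\kappa^2)$, so that $\vartheta\mu^2=n^3$. The control consists of $2n$ groups of pulses, called slots. Each slot has its own times $\tau_k$, its own integers $\nu_k\in[J,2J]$ and its own complex amplitudes $\alpha_k$ of modulus one.

The *writing slot* $i$ has times $\tau_1<\dots<\tau_m=T/2-i\vartheta$. It contributes $\sum_{k=2}^m\alpha_k\varrho_{\tau_k}$ to $u$, and we put $v_i=\varrho_{\tau_1}$.

The *reading slot* $j$ has times $T/2+j\vartheta=\tau_{m+1}<\dots<\tau_{2m+1}$. It contributes $\sum_{k=m+1}^{2m}\alpha_k\varrho_{\tau_k}$ to $u$, and we put $\eta_j=\varrho_{\tau_{2m+1}}$.

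The spacings are $s_{2m}=\mu^{-2}$ and $s_k=\nu_kG_k^{-2}\log2$ for $k\ne m,2m$, where
$$\begin{aligned}(G_1,\dots,G_{m-1})&=(E_1,X_{h^i_1},\dots,E_r,X_{h^i_r}),\\(G_{m+1},\dots,G_{2m-1})&=(E_{r+1},X_{h^j_1},\dots,E_{2r},X_{h^j_r}).\end{aligned}$$
All spacings exceed $1/Y$. Each slot has length at most $2\mu^{-2}$, so different slots are at least $\vartheta/2$ apart. The test functions have disjoint supports, and we normalize them at the end.

*Decoupling of the slots.* Let $M_{ji}=(\eta_j,\mathcal Y_P'(u)v_i)$. Let $\tilde M_{ji}$ be the same quantity when only the writing slot $i$ and the reading slot $j$ are kept in $u$. Both are at most $e^{CL}$ in modulus.

Their difference consists of trees with a leaf in a third slot. Between its first leaf and the observation, such a tree has two intervals of length $\vartheta/2$ in which no leaf is emitted, preceded by different numbers of leaves. At any time the lines partition the leaves emitted so far. By Lemma 4.1(ii), all lines can have frequencies of modulus less than $\mu/2$ only if there is a single line and it realizes $\mathcal W_h$. This requires exactly $1+q(m-1)$ leaves. Hence $\Lambda(t)\ge\mu^2/4$ throughout one of the two intervals, and
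$$|M_{ji}-\tilde M_{ji}|\le e^{CL-n^3/8},\qquad|\det M-\det\tilde M|\le e^{-n^3/9}. \tag{10}$$

*Averaging.* We integrate over the parameters of all slots. Each $\nu_k$ has the weight $\psi_{\nu_k}$, and each $\alpha_k$ has the weight $\bar\alpha_k^{\,q}$ times normalized arc length. The total variation of this measure is $8^{2rJ}\le e^{CL}$ per slot.

Let $\bar M$ be the integral of $\tilde M/w_0$. In each term of the Leibniz formula for $\det\tilde M$, the factors depend on disjoint sets of parameters. Therefore $\det\bar M$ is the integral of $\det(\tilde M/w_0)$. For some choice of the parameters it follows that
$$|\det\tilde M|\ge e^{-CnL}|\det\bar M| . \tag{11}$$
By Lemma 4.2, up to an error $O(e^{-Y/20})$, the entry $\bar M_{ji}$ is a convex combination of sums
$$\sum_{\xi,\pi}w(\xi,\pi)\,e^{-(i+j)\vartheta\Lambda_m}\,e^{-\Lambda_{2m}/\mu^2}\prod_{k\ne m,2m}\psi(\Lambda_k/G_k^2). \tag{12}$$

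*The surviving terms.* There are at most $3r^2$ edges, so $\sum|w|\le2(6mr^2)^{2m}\le n^{13}$. By (9), with a total error $O(n^{-7})$ we may keep only the terms for which
$$\Lambda_m<\mu^2/4,\qquad\Lambda_{2m}<E_{2r}^2/4,\qquad|\Lambda_k/G_k^2-1|<\tfrac12\quad(k\ne m,2m). \tag{13}$$
By Lemma 4.1(ii), the first condition says that $\xi_1,\dots,\xi_m$ form $\mathcal W_h$ and lie in one block. The second then leaves two possible partitions: one block, or the two halves. The third, together with (7), says that the partial sums within each half have the scales $G_k$.

In the first half, $\xi_1$ has scale $E_1$, so $\xi_1=\xi^0$. Suppose that the first $2a-1$ edges have been identified and have cancelled exactly $E_1,\dots,E_{a-1}$. The next partial sum has scale $X_{h_a^i}$, so $\xi_{2a}$ contains $\pm X_{h_a^i}$. The partial sum after it contains neither $E_a$ nor any $X_h$. This follows from its scale if $a<r$, and from the value $\kappa_h$ if $a=r$. Hence
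$$\{\xi_{2a},\xi_{2a+1}\}=\{X_{h^i_a},\,-X_{h^i_a}-E_a+h^i_aI_a\}.$$
By induction $h=h^i$. The same argument in the second half gives $h=h^j$. Thus $\bar M_{ji}=O(n^{-7})$ for $i\ne j$.

For $i=j$, all $4^r$ orderings within the pairs survive. For these, $\Lambda_k/G_k^2=1+O(r^{-8})$, so the product of the factors $\psi$ is $1+o(1)$ by (9). The two exponentials in (12) are at least $e^{-3}$ and $e^{-2}$, respectively. In Examples 2.1 and 2.3 we conclude that $\operatorname{Re}\bar M_{ii}\ge1/C$.

For the Burgers equation, each ordering occurs with both partitions and with opposite signs. Let $S$ be a partial sum within the second half. The two values of $\Lambda_k$ are $(\kappa_h+S)^2$ and $\kappa_h^2+S^2$. By (9), the modulus of the term with two blocks divided by that of the term with one block is
$$\exp\Big(\frac{2\kappa_h(N-\kappa_h)}{\mu^2}+O\Big(\frac{rJ\kappa}{E_{2r}}\Big)+O\Big(\frac1Y\Big)\Big)=1+\frac{2+o(1)}{n^2}.$$
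Every ordering thus makes a negative contribution, and $\operatorname{Re}\bar M_{ii}\le-1/(Cn^2)$.

In all three cases the singular values of $\bar M$ are at least $n^{-3}$. By (10) and (11), the parameters can be fixed so that $|\det M|\ge e^{-CnL}$.

*Scaling.* Replace $(b,c,u)$ by $(\lambda b,\lambda c,\zeta\lambda u)$, where $|\zeta|\le1$ and $\lambda=Y^{-C_1}$. The functions $b$ and $c$ involve only eigenfunctions of index at most $CY^d$, with coefficients at most $CY$. For a fixed integer $k\ge\gamma'$, the $j$-th sine coefficient of $u$ is at most $Cnm\,\omega^{-k}j^{-k}$. For $C_1$ large, the lower bound on the amplitudes shows that the scaled data equal $\mathbf d(x)$ with $\sup_j|x_j|\le1/r$.

Now normalize $v_i$ and $\eta_j$. The determinant in the proposition is holomorphic in $\zeta$, and all its entries vanish to order $P-1$. Its Taylor coefficient of order $n(P-1)$ is therefore
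$$\big(\omega\lambda^{2P}/\|\varrho\|_{L^2}^2\big)^n\det M .$$
This has modulus at least $e^{-CnL}$, because $P\log Y\le CL$. Cauchy's estimate supplies a suitable $\zeta$ with $|\zeta|=1$. □

### 4.4 *Typical data*

The next lemma is a version of the argument of [10, 17] in infinitely many variables.

**LEMMA 4.4** *Under Assumption 2.6 there are $\varepsilon_0,C>0$ with the following property. If $f$ is holomorphic on $\mathcal O$ with $|f|\le1$, and $\sup_j|x_j^*|\le\varepsilon_0$, then*
$$\mathbb E\log|f(\mathbf d(\cos\theta))|\ge C\log|f(\mathbf d(x^*))| .$$

*Proof* Choose $1<\gamma_1<\gamma_2<\gamma-1$ and put $\lambda_*=\gamma_2/\gamma_1$. Let $\rho_j=\gamma_1\log j$ for $j>j_0$ and $\rho_j=\rho_0$ for $j\le j_0$. If $j_0$ is large and $\rho_0>0$ is small, then
$$\sum_ja_j\|e_j\|(e^{\lambda_*\rho_j}-1)<\delta,\qquad\sum_je^{-\rho_j}<\infty .$$
Since $|\cos(\theta+\mathrm it)-\cos\theta|\le e^{|t|}-1$, the function
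$$U_\theta(\lambda)=\log\big|f\big(\mathbf d\big((\cos(\theta_j+\mathrm i\lambda\rho_j))_j\big)\big)\big|$$
is subharmonic and nonpositive on the strip $|\operatorname{Re}\lambda|<\lambda_*$.

In the strip $0<\operatorname{Re}\lambda<\lambda_*$, the imaginary axis has harmonic measure $1-1/\lambda_*$ at the point $1$. An imaginary $\lambda$ only shifts the angles, which preserves their law. Taking expectations in the Poisson inequality therefore gives
$$\mathbb E\,U_\theta(1)\le(1-1/\lambda_*)\,\mathbb E\,U_\theta(0). \tag{14}$$

Let $\omega_j$ be the harmonic measure at $x_j^*$ of the ellipse $\theta\mapsto\cos(\theta+\mathrm i\rho_j)$. On this ellipse the Chebyshev polynomial $T_k$ equals $\cosh k\rho_j\cos k\theta-\mathrm i\sinh k\rho_j\sin k\theta$. Also $|\int T_k\,d\omega_j|=|T_k(x_j^*)|\le3^k$. Hence the $k$-th Fourier coefficients of $\omega_j$ are $O((3e^{-\rho_j})^k)$ for $j>j_0$. With $j_0$ large, the density of $\omega_j$ with respect to $d\theta/2\pi$ is then at least $1-Ce^{-\rho_j}\ge\frac12$. For $j\le j_0$ the density has a positive lower bound by Harnack's inequality, provided $\varepsilon_0$ is small.

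The product of these lower bounds is a number $c_1>0$, so $\bigotimes_j\omega_j$ dominates $c_1$ times the law of $\theta$. Apply the submean inequality in finitely many variables, and pass to the limit by Fatou's lemma for nonpositive functions. This gives
$$\log|f(\mathbf d(x^*))|\le\int U_\theta(1)\,d\textstyle\bigotimes_j\omega_j\le c_1\,\mathbb E\,U_\theta(1).$$
Together with (14) this proves the lemma. □

**THEOREM 4.5** *Consider any of Examples 2.1–2.3, with $T>0$ and data satisfying Assumption 2.6. There is $C$ such that, for all $\ell\ge16$,*
$$\sigma_{\ell+1}\le Ce^{-\Gamma(\ell)/C}\ \text{ for every realization},\qquad\mathbb E\log(1/\sigma_{\ell+1})\le C\,\Gamma(\ell).$$

*Proof* All realizations lie in a bounded set, so the first bound follows from (5) and Theorem 3.2.

For the second we may assume, by monotonicity, that $\ell$ is large. Let $r$ be the least integer with $n=r^r>2\ell$. Then $r\log r\asymp\log\ell$, and hence $L=(r\log r)^2/\log r\le C\Gamma(\ell)$. With the orthonormal systems of Proposition 4.3, put
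$$f=C_0^{-n}\det[(\eta_j,\mathcal Hv_i)].$$
This function is holomorphic on $\mathcal O$ with $|f|\le1$. Lemma 4.4 and Proposition 4.3 give $\mathbb E\log|f|\ge-CnL$.

The singular values of a compression of $\mathcal H$ do not exceed those of $\mathcal H$. Therefore $|f|\le(\sigma_{\ell+1}/C_0)^{n-\ell}\le(\sigma_{\ell+1}/C_0)^{n/2}$. It follows that $\mathbb E\log(C_0/\sigma_{\ell+1})\le CL$. □

By a *nonlinear model of order $\ell$* we mean any map $\tilde{\mathcal Y}$ from controls to outputs with the following property. The output on $(T/2,T)$ is determined by the control on $(T/2,T)$ and by a vector in $\mathbb R^\ell$ that is a continuous function of the control on $(0,T/2)$. This includes every well-posed system of $\ell$ differential equations with an arbitrary output function.

**COROLLARY 4.6** *Let the assumptions of Theorem 4.5 hold, and let $\ell\ge16$ and $0<\epsilon<1$. With probability at least $1-\epsilon$, both of the following statements are true.*

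*(i) Every linear time-varying model $\tilde{\mathcal T}$ of order $\ell$ satisfies $\|\mathcal T_u-\tilde{\mathcal T}\|\ge e^{-C\Gamma(\ell)/\epsilon}$.*

*(ii) Every nonlinear model $\tilde{\mathcal Y}$ of order $\ell$ satisfies*
$$\sup_{\|v\|\le1}\|\mathcal Y(u+v)-\tilde{\mathcal Y}(u+v)\|\ge e^{-C\Gamma(\ell)/\epsilon}.$$

*The models may depend on the realization. Moreover, almost surely $\log(1/\sigma_\ell)=(\log\ell)^{2+o(1)}$ as $\ell\to\infty$.*

*Proof* Markov's inequality for $\log(C_0/\sigma_{\ell+1})\ge0$ gives $\sigma_{\ell+1}\ge e^{-C\Gamma(\ell)/\epsilon}$ with probability at least $1-\epsilon$. Statement (i) follows from (5).

For (ii), consider the sphere of radius $t=\sigma_{\ell+1}/C_2$ in the span of the first $\ell+1$ right singular vectors of $\mathcal H$. By the Borsuk–Ulam theorem, it contains a $v$ such that $u+v$ and $u-v$ produce the same vector in $\mathbb R^\ell$. The two model outputs then agree on $(T/2,T)$. By Lemma 2.5 the true outputs differ there by at least $2\sigma_{\ell+1}t-Ct^2\ge\sigma_{\ell+1}t$, provided $C_2$ is large. One of the two errors is therefore at least $\sigma_{\ell+1}^2/(2C_2)$.

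Finally, let $\ell_k=\lceil\exp(2^k)\rceil$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\log(C_0/\sigma_{\ell_k+1})\le k^2\Gamma(\ell_k)$ for all large $k$. Monotonicity and the first bound of Theorem 4.5 give the last claim. □

**Remark 4.7** The proofs extend to finitely many actuators, sensors and controls, all random as in Assumption 2.6. The dimension of $W_0$ grows by a constant factor, and the additional coordinates of $x^*$ are set to zero.

**Remark 4.8** Independent centred Gaussian coefficients with standard deviations $j^{-\gamma}$, $\gamma>2$, can be written as $j^{-\gamma}R_j\cos\theta_j$ with independent Rayleigh variables $R_j$. Almost surely $1/(Cj)\le R_j\le C\log(j+1)$ for a random $C$. Hence Theorem 4.5 and Corollary 4.6 hold conditionally on $(R_j)$, with almost surely finite constants.

## 5 Conclusions

For the three equations of Section 2.1 the analysis shows the following.

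- One Galerkin space of dimension $\ell$ approximates the adjoint systems of all controls in a ball with error at most $Ce^{-\Gamma(\ell)/C}$. The reduced gradient method reaches stationarity to the same accuracy. No smallness of the state-dependent terms is needed. The space is built from the nonlinearity, and we make no such claim for the time-invariant balanced truncation space of [5].

- For random data satisfying Assumption 2.6 this order is optimal, up to the constant in the exponent, among all linear time-varying models of the adjoint system and all nonlinear models of the state equation. In particular, almost surely no reduced adjoint system of polylogarithmic order in $1/\varepsilon$ attains accuracy $\varepsilon$ as $\varepsilon\to0$.

- The results are asymptotic, and the constants in the two exponents are not matched. The lower bound does not cover special data such as analytic or piecewise constant actuators. The Navier–Stokes equations with no-slip boundary conditions are not treated.
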